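\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}

\title{Passive impact and price efficiency in a mean-field model with heterogeneous horizons}
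\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field model of Lecl\`ere and Rosenbaum, agents with different horizons trade on a common Volterra signal and anticipate a fraction $\alpha$ of their collective impact. We determine which impact kernels with integrable derivative give a well-posed and asymptotically efficient market. A unique decaying Gaussian--Volterra equilibrium exists for all decaying signals, horizon laws and impact scales if and only if the kernel is passive, meaning that its transfer function has nonnegative real part. Every nonnegative nonincreasing kernel is passive. For a passive kernel of fixed shape, scaled along the rough-signal cancellation condition, the price converges to its martingale component as $\alpha\uparrow1$, for all such signals and horizon laws, if and only if passivity is strict. For nonnegative nonincreasing kernels this means that some impact is permanent. No contraction or tail hypothesis is needed. If the mean horizon is finite and the kernel is also convex, convergence persists without permanent impact. This covers the nearly unstable Hawkes scaling with a nonincreasing excitation kernel. In both convergent regimes, for power-law signals and a finite mean horizon, we find the exact rate and show that the rescaled pricing error tends to a multiple of the driving Brownian motion.
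\end{abstract}

\section{Introduction}

Trading on a public forecast moves the price, and this move changes the forecast. It is natural to ask whether the loop has a unique outcome, and whether it removes the forecastable part of the price. Lecl\`ere and Rosenbaum \cite{LR} study both questions in a linear mean-field model with a signal kernel $K$, a law $\nu$ of forecast horizons, and a propagator $G$ as in \cite{BGPW}. Agents anticipate a fraction $\alpha$ of the collective impact.

They construct a unique decaying equilibrium under a contraction condition \cite[Proposition 3.3, Theorem A.6]{LR}. They then take the impact kernel $G/(1-\alpha)$, with $G(0)=1$, and show that the price tends to its martingale component as $\alpha\uparrow1$ \cite[Proposition 4.1, Corollary 4.5]{LR}. This limit theorem assumes $\norm{G'}_1<1$, polynomial decay of the data, and a uniform tail bound on the unknown equilibria. They verify the last bound for exponentially decaying signals and exponential transient impact, when at least half of the impact is permanent. It is not verified for their fractional signals. The nearly unstable Hawkes scaling of \cite{Jaisson,JR}, in which the permanent fraction of impact tends to zero, lies outside their theorem.

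We show that both questions are decided by the sign of
\[
\re\hat g(\omega)=G(0)+\int_0^\infty G'(t)\cos(\omega t)\,\dd t .
\]
We call $G$ passive if this function is nonnegative, and strictly passive if it is positive. Throughout, $G'$ is integrable and $K$ decays at infinity. There are four main results.
\begin{itemize}
\item A unique decaying equilibrium kernel exists for every $\alpha$, $\nu$, $K$ and every positive multiple of $G$ if and only if $G$ is passive (Theorem~\ref{thm:exist}).

\item For passive $G$ with $G(0)=1$ and impact $G/(1-\alpha)$, the martingale limit holds for every $\nu$ and $K$ if and only if $G$ is strictly passive (Theorem~\ref{thm:limit}). In particular, $\norm{G'}_1<1$ is sufficient by itself. We also obtain a two-sided error bound whose constants depend only on $G$.

\item If $\nu$ has a finite mean, the limit holds for all nonnegative nonincreasing convex kernels, including purely transient ones. It also holds in the Hawkes scaling when the excitation kernel is nonincreasing. For purely transient exponential impact, finite moments of all orders below one are not enough (Theorem~\ref{thm:convex}).

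\item In these two convergent regimes, if $\nu$ has a finite mean and $K(t)\sim t^{-\gamma}$ at infinity with $0<\gamma<1$, the pricing error is asymptotic to $\Gamma(1-\gamma)q_\alpha^\gamma B$. Here $B$ drives the signal and $q_\alpha$ solves an explicit scalar equation (Theorem~\ref{thm:rate}).
\end{itemize}
We also show that the uniform tail bound of \cite{LR} follows from the other hypotheses made there, and that their Gamma-regularity assumption holds for passive kernels.

Our tool is Wiener--Hopf factorization, developed by Krein \cite{Krein} for integrable kernels and by Douglas and Taylor \cite{DT} for measures. Its use for linear rational expectations models is well established \cite{Onatski,AlSadoon}, and the stability of passive feedback loops is a classical idea of control theory \cite{Zames}. The existence proof combines these ideas. The main work lies in the limit $\alpha\uparrow1$, where the symbol degenerates and the factors must be bounded uniformly in total variation. We do this by bounding logarithms of ratios of symbols; see \cite{Ohrysko} for a recent use of controlled logarithms in factorization. For convex kernels we compare with exponential horizons. The symbol is then that of a random walk, as in Vigon's theory of philanthropy \cite{Vigon,DTW}, and it factorizes by the classical computation for walks with one exponential tail \cite[Chapter XII]{Feller}.

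Section~\ref{sec:model} recalls the model. Section~\ref{sec:exist} treats existence and uniqueness, Section~\ref{sec:limit} the limit $\alpha\uparrow1$, and Section~\ref{sec:frac} fractional signals. The proofs are in the appendices.

\section{Prices, horizons and impact}\label{sec:model}

\subsection{Price components and equilibrium}

The model is that of \cite{LR}. Let $B$ be a Brownian motion and $M$ a square-integrable martingale in a filtration $(\mathcal F_t)$. The observed price is $S^\alpha=M+P+I^\alpha$, where
\[
P_t=\int_0^tK(t-s)\,\dd B_s,\qquad
I_t^\alpha=G(0)\Pi_t^\alpha+\int_0^tG'(t-s)\Pi_s^\alpha\,\dd s .
\]
Let $\nu$ be a probability measure on $(0,\infty)$ and $\alpha\in[0,1]$. In equilibrium, the aggregate position satisfies
\[
\Pi_t^\alpha=\int\E\bigl[P_{t+\lambda}-P_t+\alpha(I^\alpha_{t+\lambda}-I_t^\alpha)\mid\mathcal F_t\bigr]\,\nu(\dd\lambda).
\]
The equilibrium is Gaussian--Volterra if $\Pi^\alpha_t=\int_0^t\phi_\alpha(t-s)\,\dd B_s$. Put
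\[
\cS_\nu f(t)=\int f(t+\lambda)\,\nu(\dd\lambda),\quad
\cD_\nu=\cS_\nu-\Id,\quad
\cH f=G'*f,\quad
\mathcal I=G(0)\Id+\cH .
\]
The agent with horizon $\lambda$ then holds the Volterra process with kernel $u(\cdot+\lambda)-u$, where $u=K+\alpha\mathcal I\phi_\alpha$. For kernels in the space $\cX$ below, these increments are bounded in $L^2(0,T)$ uniformly in $\lambda$, so stochastic Fubini applies. As in \cite[Proposition 3.1]{LR}, equilibrium is therefore equivalent to
\begin{equation}\label{eq:kernel}
(\Id-\alpha\cD_\nu\mathcal I)\phi_\alpha=\cD_\nu K .
\end{equation}
The pricing error $S^\alpha-M$ has Volterra kernel $\cK_\alpha=K+\mathcal I\phi_\alpha$.

\subsection{Assumptions and notation}

Let $\cX$ be the Banach space of functions on $(0,\infty)$ such that
\[
\norm f_\cX:=\sup_{r\ge0}\norm f_{L^2(r,r+1)}<\infty,
\qquad \lim_{r\to\infty}\norm f_{L^2(r,r+1)}=0 .
\]
We assume that $K\in\cX$ and that $G$ is absolutely continuous on $[0,\infty)$ with $G'\in L^1$. By It\^o's isometry,
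\begin{equation}\label{eq:ito}
\E|S_t^\alpha-M_t|^2=\norm{\cK_\alpha}^2_{L^2(0,t)}\le(1+t)\norm{\cK_\alpha}_\cX^2 .
\end{equation}

Let $\cB_0$ be the space of bounded Borel functions tending to zero at infinity, with the supremum norm. Let $C_0$ be the subspace of functions continuous on $[0,\infty)$. For $p>0$, the space $\cB_p$ is defined by the norm $\sup_t(1+t)^p|f(t)|$. For $0\le c<1$ put
\begin{equation}\label{eq:Q}
Q_c=(\Id-c\cS_\nu)^{-1}\cD_\nu=-\Id+\cS_{\pi_c},
\qquad \pi_c=(1-c)\sum_{n\ge1}c^{n-1}\nu^{*n}.
\end{equation}

For comparison with \cite{LR}, some statements use their stronger assumptions:
\begin{itemize}
\item[(Y)] $G\in C^2([0,\infty))$, both $G'$ and $K$ tend to zero at infinity, and $\cS_\nu^nK\in\cB_0$ for some $n\ge0$.
\end{itemize}
Let $n_0$ be the least such $n$. For $p\ge0$ with $\cS_\nu^{n_0}K\in\cB_p$, set
\[
\cY_K^p=\cB_p\oplus\operatorname{span}\{\cS_\nu^jK:0\le j<n_0\},
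\]
with the direct-sum norm. We quote two facts that hold under (Y) \cite[Lemmas A.4 and A.5]{LR}. First, $Q_c$ is bounded on $\cY_K^0$ and tends strongly to $-\Id$ there as $c\uparrow1$. Second, $\cH$ is bounded from $\cY_K^0$ to $\cB_0$.

\section{Equilibria under passive impact}\label{sec:exist}

\subsection{Wiener--Hopf form of the kernel equation}

Let $\cM$ be the commutative Banach algebra of finite complex measures on $\R$, with the total variation norm. Products and quotients of measures always refer to convolution. We write $1$ for $\delta_0$, identify integrable functions with measures, and set
\[
\hat\sigma(\omega)=\int e^{-i\omega t}\sigma(\dd t),\qquad
\tilde\sigma(s)=\int e^{-st}\sigma(\dd t).
\]
The closed subalgebras $\cM_+$ and $\cM_-$ consist of the measures on $[0,\infty)$ and on $(-\infty,0]$. For a function $f$ on $(0,\infty)$, extended by zero, $W(\sigma)f$ is the restriction of $\sigma*f$ to $(0,\infty)$.

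Let $\check\nu$ be the image of $\nu$ under $\lambda\mapsto-\lambda$, and put
\[
b=1-\check\nu\in\cM_-,\qquad g=G(0)+G'\in\cM_+ .
\]
Then $\cD_\nu=-W(b)$ and $\mathcal I=W(g)$, and \eqref{eq:kernel} reads $W(1+\alpha bg)\phi_\alpha=\cD_\nu K$.

\begin{definition}
The kernel $G$ is passive if $\re\hat g\ge0$ on $\R$, and strictly passive if $\re\hat g>0$ on $\R$.
\end{definition}

We have $\re\hat g\ge G(0)-\norm{G'}_1$ and $\hat g(0)=G(\infty)$. Hence $\norm{G'}_1<G(0)$ implies strict passivity. A nonnegative nonincreasing kernel is always passive, and it is strictly passive exactly when $G(\infty)>0$.

\subsection{Existence and uniqueness}

For a logarithm $\ell\in\cM$, we denote by $\ell_+$ and $\ell_-$ its restrictions to $(0,\infty)$ and $(-\infty,0]$.

\begin{theorem}[Characterization of well-posedness]\label{thm:exist}
The following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is passive.
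\item[(ii)] For every $c>0$, $\alpha\in[0,1]$, horizon law $\nu$ and $K\in\cX$, equation \eqref{eq:kernel} with impact kernel $cG$ has exactly one solution in $\cX$.
\end{enumerate}
If $G$ is passive, the principal logarithm $\ell=\Log(1+\alpha bg)$ exists in $\cM$, and the solution of \eqref{eq:kernel} is
\[
\phi_\alpha=W(e^{-\ell_+})W(e^{-\ell_-})\cD_\nu K .
\]
If (Y) also holds, it is the unique solution in $\cY_K^0$.
\end{theorem}

The proof is given in Appendix~\ref{app:exist}.

\begin{remark}[Comparison with the contraction condition]
Take the impact kernel $G/(1-\alpha)$, with $G$ nonnegative and nonincreasing and $G(0)=1$. The condition of \cite[Proposition 3.3]{LR} is then $\alpha\norm{(\check\pi_\alpha-1)G'}<1$. As $\alpha\uparrow1$, the mass of $\pi_\alpha$ escapes to infinity, so the left side tends to $2(1-G(\infty))$. Thus the condition fails near $\alpha=1$ whenever more than half of the impact is transient, while Theorem~\ref{thm:exist} still applies. The contraction condition does allow nonpassive kernels of small amplitude. By the theorem, these lose well-posedness for some scale and some horizon law.
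\end{remark}

\section{The limit of full impact accounting}\label{sec:limit}

\subsection{Scaling regime}

We now let $0<\alpha<1$ and consider passive impact kernels $G_\alpha$ that satisfy the rough-signal cancellation condition $(1-\alpha)G_\alpha(0)=1$ of \cite{LR}. In this regime, $g$ and $\cH$ refer to the normalized kernel $(1-\alpha)G_\alpha$. Put
\[
\eps=\frac{1-\alpha}{\alpha},\qquad a=\eps+bg,\qquad \Phi_\alpha=\frac{\phi_\alpha}{1-\alpha}.
\]
Equation \eqref{eq:kernel} becomes $\alpha W(a)\Phi_\alpha=-W(b)K$, and $\cK_\alpha=K+W(g)\Phi_\alpha$. Consequently $\cK_\alpha=\alpha^{-1}\cU_\eps K-\eps K$, where
\begin{equation}\label{eq:U}
\cU_\eps:=\Id-W(g)W(a)^{-1}W(b)=\bigl(\Id+\eps^{-1}W(g)W(b)\bigr)^{-1}.
\end{equation}
The last equality follows by multiplying out, since $W(a)=\eps\Id+W(b)W(g)$.

\subsection{A fixed normalized kernel}

\begin{theorem}[Characterization of the martingale limit]\label{thm:limit}
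Let $G$ be passive with $G(0)=1$, and let $G_\alpha=G/(1-\alpha)$. The following are equivalent, with limits taken as $\alpha\uparrow1$.
\begin{enumerate}
\item[(i)] $G$ is strictly passive.
\item[(ii)] For every $\nu$ and every $K\in\cX$, $\cK_\alpha\to0$ in $\cX$.
\item[(iii)] For every $\nu$ and every $K\in C_0$, $\E|S_1^\alpha-M_1|^2\to0$.
\end{enumerate}
Under (i), $\Phi_\alpha\to-(\Id+\cH)^{-1}K$ in $\cX$. If (Y) holds, both kernel limits also hold in $\cY_K^0$. Moreover, under (i), there is a constant $C$ depending only on $G$ such that
\begin{equation}\label{eq:twosided}
C^{-1}\norm{R_\alpha F}_\cX\le\norm{\cK_\alpha}_\cX\le C\norm{R_\alpha F}_\cX,\qquad 0<\alpha<1,
\end{equation}
where $R_\alpha=(1-\alpha)\sum_{n\ge0}\alpha^n\cS_\nu^n$ and $F=(\Id+\cH)^{-1}K+\cD_\nu K$.
\end{theorem}

By \eqref{eq:ito}, this contains \cite[Proposition 4.1 and Corollary 4.5]{LR}, with all their tail hypotheses removed. For nonnegative nonincreasing kernels, any permanent component makes the limit efficient for every population of agents. Without one, the limit fails for some population and some signal.

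The uniform tail bound is not needed above, but it too can be proved.

\begin{proposition}[Uniform tails]\label{prop:tails}
Assume (Y), $G(0)=1$, $\norm{G'}_1<1$ and $G_\alpha=G/(1-\alpha)$. Let $p>0$. Suppose that $\int(1+t)^p|G'(t)|\,\dd t<\infty$, that $\cS_\nu^{n_0}K\in\cB_p$, and that $\cH\cS_\nu^jK\in\cB_p$ for $j<n_0$. Then $\sup_{0<\alpha<1}\norm{\Phi_\alpha}_{\cY_K^p}<\infty$.
\end{proposition}

Both results are proved in Appendix~\ref{app:limit}.

\subsection{Vanishing permanent impact}

Fix a nonincreasing probability density $h$ on $(0,\infty)$ and arbitrary numbers $\theta_\alpha\in[0,1]$. Consider
\begin{equation}\label{eq:convex}
G_\alpha(t)=\frac1{1-\alpha}\Bigl(1-\theta_\alpha\int_0^th(s)\,\dd s\Bigr),
\qquad\text{so that}\quad g=1-\theta_\alpha h .
\end{equation}
Constant $\theta_\alpha$ gives every fixed nonnegative nonincreasing convex shape, and $\theta_\alpha=1$ gives purely transient impact. The choice $\theta_\alpha=\alpha$ gives
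\[
G_\alpha(t)=1+\frac{\alpha}{1-\alpha}\int_t^\infty h(s)\,\dd s .
\]
This is the propagator of a Hawkes order flow with excitation kernel $\alpha h$; see \cite{Jaisson} and \cite[Section 3.4]{LR}.

\begin{theorem}[Convex kernels and the Hawkes scaling]\label{thm:convex}
Let $G_\alpha$ be given by \eqref{eq:convex}.
\begin{enumerate}
\item[(i)] If $\nu$ has a finite mean, then $\cK_\alpha\to0$ in $\cX$ as $\alpha\uparrow1$, for every $K\in\cX$.
\item[(ii)] Let $h(t)=e^{-t}$ and $\theta_\alpha=1$. There are a law $\nu$ with finite moments of every order in $(0,1)$ and a kernel $K\in C_0$ such that $\limsup_{\alpha\uparrow1}\E|S_1^\alpha-M_1|^2=\infty$.
\end{enumerate}
\end{theorem}

Part (i) allows singular and lattice horizon laws. The proof is in Appendix~\ref{app:convex}.

\section{Fractional signals}\label{sec:frac}

\subsection{Exact rate and Brownian correction}

The kernel $t^{H-1/2}$ with $0<H<1/2$ corresponds to $\gamma=1/2-H$ below.

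\begin{theorem}[First-order pricing error]\label{thm:rate}
Let $\nu$ have finite mean $m$. Suppose either that $G_\alpha=G/(1-\alpha)$ with $G$ strictly passive and $G(0)=1$, or that $G_\alpha$ is given by \eqref{eq:convex}. Let $q_\alpha$ be any positive solution of
\begin{equation}\label{eq:q}
m\,q_\alpha^2\int_0^\infty e^{-q_\alpha t}G_\alpha(t)\,\dd t=1 .
\end{equation}
Then $q_\alpha\to0$ as $\alpha\uparrow1$. If $K\in\cX$ and $K(t)\sim t^{-\gamma}$ as $t\to\infty$, with $0<\gamma<1$, then for every $T>0$,
\[
\sup_{t\le T}\E\bigl|q_\alpha^{-\gamma}(S_t^\alpha-M_t)-\Gamma(1-\gamma)B_t\bigr|^2\longrightarrow0 .
\]
\end{theorem}

The leading pricing error is thus itself a martingale. Equation \eqref{eq:q} can be written $mq_\alpha\tilde g(q_\alpha)=1-\alpha$, which has a solution by continuity. For a fixed strictly passive kernel,
\[
q_\alpha\sim\frac{1-\alpha}{mG(\infty)} .
\]
In \eqref{eq:convex}, take $\theta_\alpha=\alpha$ or $\theta_\alpha=1$, and suppose that $1-\tilde h(q)\sim\kappa q^\beta$ as $q\downarrow0$, with $\kappa>0$ and $0<\beta\le1$. Then
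\[
q_\alpha\sim\Bigl(\frac{1-\alpha}{\kappa m}\Bigr)^{1/(1+\beta)} .
\]
For the fractional kernel, the error has order $(1-\alpha)^{1/2-H}$ in the first case and $(1-\alpha)^{(1/2-H)/(1+\beta)}$ in the second.

\subsection{Behaviour of the equilibrium kernel at the origin}

Here $\alpha\in[0,1]$ is fixed and $G$ is not rescaled. Fix $\gamma\in(0,1/2)$. Let $\cC$ be the class of $f\in C^1(0,\infty)$ such that, for some $C$,
\[
|f(t)|\le C(1+t^{-\gamma}),\qquad |f'(t)|\le C(1+t^{-\gamma-1}).
\]
Let $\cC_o$ be the subclass for which $t^\gamma f(t)$ and $t^{\gamma+1}f'(t)$ tend to zero as $t\downarrow0$.

\begin{proposition}[Regularity of the remainder]\label{prop:reg}
Assume (Y). Let $G$ be passive with $G''\in L^1\cap L^\infty$, and let $K\in\cC$. Then $(1+\alpha G(0))\phi_\alpha+K$ belongs to $\cC_o$, as does $\cS_\nu^jK$ for every $j\ge1$.
\end{proposition}

In the setting of \cite[Section 5]{LR}, this shows that the equilibrium for a passive kernel is Gamma-regular in the sense of their Definition 5.1. That property is an assumption of their H\"older results. The proofs for this section are in Appendix~\ref{app:frac}.

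\appendix

\section{Proofs of Section~\ref{sec:exist}}\label{app:exist}

The operators of the model are real, so we may use complex test functions and then take real and imaginary parts. Measures with equal Fourier transforms are equal; we use this without comment.

\begin{lemma}\label{lem:W}
The operator $W(\sigma)$ has norm at most $\norm\sigma$ on $\cX$, on $\cB_0$, and on bounded Borel functions. For $\sigma_\pm\in\cM_\pm$,
\[
W(\sigma_-\sigma\sigma_+)=W(\sigma_-)W(\sigma)W(\sigma_+).
\]
If $a=a_-a_+$ with $a_\pm$ invertible in $\cM_\pm$, then $W(a)^{-1}=W(a_+^{-1})W(a_-^{-1})$ on each of these spaces.
\end{lemma}

\begin{proof}
The bound is Minkowski's inequality, and decay is preserved by dominated convergence. Convolution with $\sigma_+$ preserves vanishing on $(-\infty,0]$. The values of $\sigma_-*f$ on $(0,\infty)$ depend only on the values of $f$ there. These two facts give the product rule, and the product rule gives the inverse.
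\end{proof}

\begin{lemma}\label{lem:log}
Let $g=c+k$ with $c\in\R$, $k\in L^1(\R)$ and $\re\hat g\ge0$.
\begin{enumerate}
\item[(i)] If $b=1-\sigma$ with $\norm\sigma\le1$, and $\eps>0$, then $\eps+bg$ has a logarithm $\Log(\eps+bg)\in\cM$ whose Fourier transform is the principal logarithm of $\eps+\hat b\hat g$.
\item[(ii)] If $c>0$ and $\re\hat g>0$, the spectrum of $g$ lies in $\{\re z>0\}$. If also $g\in\cM_+$, then $g^{-1}\in\cM_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spectrum of a measure is the set of its values at the characters $\xi$ of $\cM$. On $L^1$, a character is either zero or an evaluation of the Fourier transform. Hence $\xi(g)\in\hat g(\R)\cup\{c\}$, and $c=\hat g(\infty)\ge0$. Since $|\xi(\sigma)|\le1$, the number $\xi(b)$ is zero or has argument in $(-\pi/2,\pi/2)$. So $\xi(b)\xi(g)$ is never a negative real number, and the spectrum of $\eps+bg$ avoids $(-\infty,0]$. The holomorphic functional calculus gives (i).

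In (ii), the spectrum is a compact subset of the open right half-plane. It therefore lies in a disc $|z-R|<R$, and $g^{-1}=R^{-1}\sum_{n\ge0}(1-g/R)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $G$ be passive. Lemma~\ref{lem:log}, applied to $\alpha g$, gives $1+\alpha bg=e^{\ell_-}e^{\ell_+}$. Lemma~\ref{lem:W} then gives existence, uniqueness and the formula. Positive multiples of $G$ are passive, so (ii) holds.

Assume also (Y). Put $c_\alpha=\alpha G(0)/(1+\alpha G(0))$ and $\phi^0=Q_{c_\alpha}K/(1+\alpha G(0))$. Then $W(1+\alpha bg)\phi^0=\cD_\nu K-\alpha\cD_\nu\cH\phi^0$, so
\begin{equation}\label{eq:Yform}
\phi_\alpha=\phi^0+\alpha W(1+\alpha bg)^{-1}\cD_\nu\cH\phi^0 .
\end{equation}
The last term is in $\cB_0$, and hence $\phi_\alpha\in\cY_K^0$. Any solution in $\cY_K^0$ satisfies, at every point,
\begin{equation}\label{eq:pointwise}
(1+\alpha G(0))\phi_\alpha=Q_{c_\alpha}(K+\alpha\cH\phi_\alpha).
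\end{equation}
It is thus determined by its class in $\cX$, which proves uniqueness in $\cY_K^0$.

Conversely, suppose that $\re\hat g(\omega_0)<0$. By continuity and symmetry we may take $\omega_0>0$. As $L$ runs through $(0,2\pi/\omega_0)$, the argument of $1-e^{i\omega_0L}$ runs through $(-\pi/2,\pi/2)$. So there are $c,L>0$ with $c(1-e^{i\omega_0L})\hat g(\omega_0)=-1$. Take $\nu=\delta_L$, $\alpha=1$ and impact $cG$. If (ii) held, the map $K\mapsto\phi_1$ would be bounded from $C_0$ to $\cX$, by the closed graph theorem.

Take a nonzero $f\in C_c^\infty(1,2)$, and put $u_n(t)=e^{i\omega_0t}f(t/n)$ for $n>L$. For every $\sigma\in\cM$, dominated convergence gives $\norm{\sigma*u_n-\hat\sigma(\omega_0)u_n}_\infty\to0$. The signal $K_n=u_n+cW(g)W(b)u_n$ has solution $-W(b)u_n$. Since $b*u_n$ is supported in $(0,\infty)$, we have $K_n=(1+cbg)*u_n\to0$ uniformly. But $\norm{W(b)u_n}_\cX\to|\hat b(\omega_0)|\norm f_\infty>0$, a contradiction.
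\end{proof}

\section{The limit for a fixed kernel}\label{app:limit}

\subsection{A uniformly bounded logarithm}

\begin{lemma}\label{lem:unif}
Let $c>0$, and let $\mathcal G$ be a norm-compact set of measures $g\in1+L^1(\R)$ with $\re\hat g>0$. There is $C=C(\mathcal G,c)$ such that, for all $g\in\mathcal G$, all $\nu$ and all $\eps>0$,
\[
\Log(\eps+bg)-\Log(\eps+cb)=(g-c)\zeta\qquad\text{for some }\zeta\in\cM\text{ with }\norm\zeta\le C .
\]
\end{lemma}

\begin{proof}
For $\re w>0$, the Neumann series gives $(w+b)^{-1}\in\cM_-$, with norm at most $1/(|1+w|-1)\le1/\re w$. Taking $w=\eps/z$, with $\re z>0$, yields $\norm{\eps/(\eps+zb)}\le|z|/\re z$. Hence
\begin{equation}\label{eq:res}
\Bigl\lVert\frac b{\eps+zb}\Bigr\rVert
=\frac1{|z|}\Bigl\lVert1-\frac\eps{\eps+zb}\Bigr\rVert\le\frac2{\re z}.
\end{equation}
The measures $g_s=c+s(g-c)$, for $g\in\mathcal G$ and $s\in[0,1]$, form a compact set. By Lemma~\ref{lem:log} and compactness of the character space, the union of their spectra is a compact subset of $\{\re z>0\}$. Fix a contour surrounding it in that half-plane. On this contour $(z-g_s)^{-1}$ is uniformly bounded, and therefore so is
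\begin{equation}\label{eq:zeta}
\zeta=\int_0^1\frac1{2\pi i}\oint\frac b{\eps+zb}\,(z-g_s)^{-1}\,\dd z\,\dd s .
\end{equation}
Cauchy's formula gives $\hat\zeta=\int_0^1\hat b/(\eps+\hat b\hat g_s)\,\dd s$. Thus $(\hat g-c)\hat\zeta=\int_0^1\partial_s\Log(\eps+\hat b\hat g_s)\,\dd s$, as required.
\end{proof}

\subsection{Sufficiency of strict passivity}

\begin{proof}[Proof of Theorem~\ref{thm:limit}, consequences of (i)]
Lemma~\ref{lem:unif} with $c=1$ gives $a=(\eps+b)e^\ell$, with $\norm\ell$ bounded in terms of $G$ only. Put $E_\alpha=W(e^{-\ell_+})W(e^{-\ell_-})$. Both $E_\alpha$ and its inverse have norm at most $e^{\norm\ell}$. Since $\alpha(\eps+b)=1-\alpha\check\nu$,
\[
\eps W(a)^{-1}=E_\alpha R_\alpha,\qquad \Phi_\alpha=E_\alpha Q_\alpha K .
\]
By Lemma~\ref{lem:log}, $W(g)=\Id+\cH$ is invertible. Put $\Psi=W(g)^{-1}K$. Then
\[
W(a)(\Phi_\alpha+\Psi)=-\alpha^{-1}W(b)K+\eps\Psi+W(b)K=\eps F .
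\]
Therefore
\[
\Phi_\alpha+\Psi=E_\alpha R_\alpha F,\qquad \cK_\alpha=W(g)E_\alpha R_\alpha F,
\]
which proves \eqref{eq:twosided}. If $\Lambda_1,\Lambda_2,\dots$ are independent with law $\nu$, their partial sums tend to infinity almost surely. So
\[
\norm{\cS_\nu^nF}_\cX\le\E\sup_{r\ge\Lambda_1+\dots+\Lambda_n}\norm F_{L^2(r,r+1)}\longrightarrow0 .
\]
The Abel means $R_\alpha F$ then tend to zero. This proves both limits in $\cX$.

The same argument works in $\cB_0$. Thus the uniformly bounded operators $E_\alpha Q_\alpha$ tend strongly to $-(\Id+\cH)^{-1}$ on $\cB_0$. Under (Y), formula \eqref{eq:Yform} becomes
\begin{equation}\label{eq:PhiY}
\Phi_\alpha=Q_\alpha K+\alpha E_\alpha Q_\alpha\cH Q_\alpha K .
\end{equation}
Here $Q_\alpha K\to-K$ in $\cY_K^0$, and so $\cH Q_\alpha K\to-\cH K$ in $\cB_0$. Hence $\Phi_\alpha\to-K+(\Id+\cH)^{-1}\cH K=-\Psi$ in $\cY_K^0$. Applying $\Id+\cH$ gives $\cK_\alpha\to0$ in $\cY_K^0$.
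\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
The norm $\norm\sigma_{(p)}=\int(1+\max(t,0))^p|\sigma|(\dd t)$ is submultiplicative and equals $\norm\sigma$ on $\cM_-$. It also bounds the norm of $W(\sigma)$ on $\cB_p$. For $t_i\ge0$ we have $(1+\sum_{i=1}^nt_i)^p\le n^p\sum_i(1+t_i)^p$, so
\[
\norm{(G')^{*n}}_{(p)}\le n^{p+1}\norm{G'}_1^{n-1}\norm{G'}_{(p)} .
\]
In \eqref{eq:zeta}, take $c=1$ and the contour $|z-1|=r$, where $\norm{G'}_1<r<1$. The Neumann series of $(z-1-sG')^{-1}$ is uniformly bounded in the weighted norm. By \eqref{eq:res}, so is $\ell$. Hence $E_\alpha Q_\alpha$ is uniformly bounded on $\cB_p$.

The sequence $(\cS_\nu^nK)$ is bounded in $\cY_K^p$, so $Q_\alpha K$ is bounded there by \eqref{eq:Q}. The hypotheses make $\cH$ bounded from $\cY_K^p$ to $\cB_p$. Formula \eqref{eq:PhiY} concludes the proof.
\end{proof}

\subsection{Necessity of strict passivity}

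For a fixed passive $G$ with $G(0)=1$, put
\[
J(\nu)=\sup_{0<\eps\le1}\norm{\cU_\eps}_{C_0\to L^2(0,1)} .
\]
By \eqref{eq:U}, $\cU_\eps$ is norm-continuous in $\eps>0$ and in $\nu$, for the total variation distance. So $J$ is lower semicontinuous. If $J(\nu)=\infty$, the Banach--Steinhaus theorem and \eqref{eq:ito} give $K\in C_0$ with
\begin{equation}\label{eq:blow}
\limsup_{\alpha\uparrow1}\E|S_1^\alpha-M_1|^2=\infty .
\end{equation}

\begin{proof}[End of the proof of Theorem~\ref{thm:limit}]
By \eqref{eq:ito}, (ii) implies (iii). Assume (iii). Then, for every $\nu$, we have $J(\nu)<\infty$, and $\cU_\eps K\to0$ in $L^2(0,1)$ for every $K\in C_0$. Suppose that $\hat g(\omega_0)=iy$ for some real $\omega_0$ and $y$. We derive a contradiction.

\medskip\noindent\emph{Case $y\ne0$.}
Since $\hat g(0)$ is real, we may assume $\omega_0>0$. Take $L=2\pi/\omega_0$ and $\nu=\delta_L$. Fix $z$ with $\re z>0$, and put $u_\eps(t)=e^{i\omega_0t-\eps zt}$. Then $W(b)u_\eps=(1-e^{-\eps zL})u_\eps$. For $0\le s\le t$ we have $|e^{-\eps z(t-s)}-e^{-\eps zt}|\le\min(2,\eps|z|s)$. Hence, uniformly in $t$ as $\eps\to0$,
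\[
W(g)u_\eps=iy\,u_\eps-k+o(1),\qquad
k(t)=e^{i\omega_0t}\int_t^\infty G'(s)e^{-i\omega_0s}\,\dd s .
\]
By \eqref{eq:U}, $u_\eps=\cU_\eps K_\eps$ with $K_\eps=(1+iyzL)u_\eps-zLk+o(1)$ in $C_0$. The function $k\in C_0$ is fixed, so $\cU_\eps k\to0$ in $L^2(0,1)$. Also $\norm{u_\eps}_{L^2(0,1)}\to1$. It follows that $1\le J(\nu)|1+iyzL|$. Letting $z\to i/(yL)$ gives a contradiction.

\medskip\noindent\emph{Case $y=0$.}
Choose $d>0$ with $e^{i\omega_0d}=1$. Let $\mathcal P$ be the set of laws on $\{d,2d,\dots\}$, which is complete in total variation. Fix a finitely supported $\nu_0\in\mathcal P$ and $p\in(0,1)$. For $L\in\{d,2d,\dots\}$, put $\nu_L=(1-p)\nu_0+p\delta_L$. We claim that
\begin{equation}\label{eq:claim}
\sup_LJ(\nu_L)=\infty .
\end{equation}
Granting this, each open set $\{J>A\}$ is dense in $\mathcal P$. Baire's theorem then gives a law with $J(\nu)=\infty$, which is the contradiction we seek. We prove \eqref{eq:claim} in three steps.

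\smallskip\noindent\emph{Step 1: letting $L\to\infty$.}
Fix $\eps\in(0,1]$ and $N\ge1$. Put
\[
b'=1-(1-p)\check\nu_0,\qquad a'=\eps+b'g,\qquad r_n=\eps(pg)^{n-1}(a')^{-n}.
\]
By Lemmas~\ref{lem:W} and~\ref{lem:log}, $a'$ and $W(a')$ are invertible. The operator $W(a')^{-1}$ preserves $C_0$. Indeed, if $W(a')x=f\in C_0$ with $x\in\cB_0$, then $\cH x\in C_0$, and $x=W((\eps+b')^{-1})(f-W(b')\cH x)\in C_0$.

Take $f_1,\dots,f_N\in C_c(\R)$ bounded by one. Define $v_k=\sum_{n=k}^Nr_{n-k+1}*f_n$ and $v_{N+1}=0$. These functions are continuous, vanish at $\pm\infty$, and satisfy $a'*v_k-pg*v_{k+1}=\eps f_k$. On the half-line, put
\[
u_0=pW(g)W(a')^{-1}v_1,\qquad u^L=u_0+\sum_{k=1}^Nv_k(\cdot-kL).
\]
Then $\eps u_0+W(g)\bigl(W(b')u_0-pv_1\bigr)=0$. For the law $\nu_L$ we have $b=b'-p\delta_{-L}$, and
\[
W(b)u^L=W(b')u_0-pv_1-pu_0(\cdot+L)+\sum_{k=1}^N(b'*v_k-pv_{k+1})(\cdot-kL).
\]
As $L\to\infty$, $u_0(\cdot+L)\to0$ uniformly. Each term of the last sum tends to zero uniformly on $(-\infty,0]$, so $W(g)$ acts on it as convolution with $g$, up to a uniform $o(1)$. Hence
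\[
\bigl(\Id+\eps^{-1}W(g)W(b)\bigr)u^L=\sum_{k=1}^Nf_k(\cdot-kL)+o(1)\quad\text{in }C_0 .
\]
The right side has norm at most $1+o(1)$, and $u^L\to u_0$ uniformly on $(0,1)$. Therefore
\begin{equation}\label{eq:lower}
\sup_LJ(\nu_L)\ge\Bigl\lVert pW(g)W(a')^{-1}\sum_{n=1}^Nr_n*f_n\Bigr\rVert_{L^2(0,1)} .
\end{equation}
By cutting off and dominated convergence, \eqref{eq:lower} holds for all continuous $f_n$ bounded by one.

\smallskip\noindent\emph{Step 2: choosing the frequencies.}
The function $\tilde g$ is analytic in the right half-plane, continuous up to the boundary, and tends to $1$ at $+\infty$. So $\hat g$ does not vanish identically on any interval. Since $\hat g(\omega_0)=0$, for small $\eps$ we can choose $\omega_n=\omega_n(\eps)$ such that
\[
p|\hat g(\omega_n)|=n\eps,\qquad \omega_n\to\omega_0\text{ as }\eps\to0,\qquad 1\le n\le N .
\]
As $\hat b'(\omega_n)\to p$, the triangle inequality gives
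\[
\liminf_{\eps\to0}|\hat r_n(\omega_n)|\ge\frac{n^{n-1}}{(n+1)^n}\ge\frac1{en}.
\]
Take for $f_n$ the unimodular multiple of $e^{i\omega_nt}$ such that $r_n*f_n=|\hat r_n(\omega_n)|e^{i\omega_nt}$.

\smallskip\noindent\emph{Step 3: letting $\eps\to0$.}
Choose $\eta>0$ with $(1-p)\int e^{\eta\lambda}\nu_0(\dd\lambda)<1$. Work in the space of Borel functions with norm $\sup_{t>0}e^{-\eta t}|f(t)|$. There $W(b')$ is invertible by a Neumann series. The operator $W(g)$ is invertible too. Indeed, the Poisson formula gives $\re\tilde g(\eta+i\omega)>0$, so $e^{-\eta t}g(\dd t)$ is invertible in $\cM_+$ by Lemma~\ref{lem:log}.

Thus, for small $\eps$, $W(a')=\eps\Id+W(b')W(g)$ is invertible on this space. Its inverse extends the one on bounded functions, and $W(g)W(a')^{-1}\to W(b')^{-1}$ in operator norm. Moreover $e^{i\omega_nt}\to e^{i\omega_0t}$ in this space, and $W(b')e^{i\omega_0t}=pe^{i\omega_0t}$. Hence $pW(g)W(a')^{-1}e^{i\omega_nt}\to e^{i\omega_0t}$ uniformly on $(0,1)$. Now \eqref{eq:lower} yields
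\[
\sup_LJ(\nu_L)\ge\sum_{n=1}^N\frac1{en}.
\]
Since $N$ is arbitrary, \eqref{eq:claim} follows.
\end{proof}

\section{Horizons with a finite mean}\label{app:convex}

\subsection{Uniform control of the factors}

In this subsection $\nu$ has finite mean $m$, and $G_\alpha$ is one of the two families of Theorem~\ref{thm:rate}. For a fixed strictly passive kernel, put $q=\eps/(mG(\infty))$. For \eqref{eq:convex}, write $\theta=\theta_\alpha$, and let $q\in(0,1/m)$ be the unique root of
\begin{equation}\label{eq:root}
mq\bigl(\eps+\tilde g(q)\bigr)=\eps .
\end{equation}
In both cases,
\begin{equation}\label{eq:qprop}
q\to0,\qquad \eps=O(q),\qquad q\sim q_\alpha .
\end{equation}
In the first case, this holds because $\tilde g$ is continuous on $[0,\infty]$ and positive there, since $g$ is invertible in $\cM_+$. In the second case, $1-\tilde h\le\tilde g\le1$, which gives the first two claims uniformly in $\theta$. Then $mq\tilde g(q)=\eps(1-mq)\sim mq_\alpha\tilde g(q_\alpha)$. Since $\tilde g$ is nondecreasing, this forces $q\sim q_\alpha$.

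For $\sigma\in\cM_-$ and $x>0$, write $\sigma[x]=\tilde\sigma(-x)$. This functional is multiplicative, and $W(\sigma)e^{-xt}=\sigma[x]e^{-xt}$. Put also $\norm f_*=\sum_{n\ge0}\norm f_{L^2(n,n+1)}$.

\begin{proposition}\label{prop:factors}
For $\alpha$ near one there is a factorization $a=a_-a_+$, with $a_\pm$ invertible in $\cM_\pm$, such that $U_+=g/a_+$ and $U_-=b/a_-$ have the following properties. The constant $C$ does not depend on $\alpha$.
\begin{enumerate}
\item[(a)] $\norm{U_\pm}\le C$. Hence $\cU_\eps=\Id-W(U_+)W(U_-)$ is uniformly bounded on $\cX$.
\item[(b)] $\norm{\cU_\eps f}_\cX\le Cq\norm f_*$.
\item[(c)] There are bounded numbers $\kappa_\alpha$ such that $U_-[xq]-\kappa_\alpha x/(1+x)\to0$ for every $x>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: two reductions.}
Put $\langle\sigma\rangle=\sup_x|\sigma|([x,x+1])$, so that $\langle\sigma\sigma'\rangle\le\norm\sigma\langle\sigma'\rangle$. The renewal measure $\sum_n\check\nu^n$ has bounded mass on unit intervals. So, for fixed $c>0$, the Neumann series gives
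\begin{equation}\label{eq:renewal}
\langle\eps/(\eps+cb)\rangle\le C\eps .
\end{equation}
If $g$ is invertible in $\cM_+$, then $W(b)=(W(a)-\eps\Id)W(g^{-1})$. Inserting this in \eqref{eq:U} gives
\[
\cU_\eps=W(U_+)W(N),\qquad N=\frac\eps{ga_-}.
\]
Splitting $f$ over unit intervals gives $\norm{W(N)f}_\cX\le2\langle N\rangle\norm f_*$. Thus (b) follows from (a) and the bound $\langle N\rangle\le Cq$.

Next, fix a Schwartz function $\chi$ such that $0\le\hat\chi\le1$, $\hat\chi=1$ on $[-1,1]$, and $\hat\chi=0$ outside $[-2,2]$. Put $\chi_\delta(t)=\delta\chi(\delta t)$. If $\hat\sigma(0)=0$, then
\begin{equation}\label{eq:wiener}
\norm{\chi_\delta\sigma}\le\int\norm{\chi(\cdot-\delta s)-\chi}_1\,|\sigma|(\dd s)\longrightarrow0\qquad(\delta\downarrow0).
\end{equation}
Suppose that measures $\ell$, depending on $\alpha$, satisfy
\begin{equation}\label{eq:ell}
\sup_\alpha\norm\ell<\infty,\qquad \lim_{\delta\downarrow0}\sup_\alpha\norm{\chi_\delta\ell}=0 .
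\end{equation}
For fixed $x>0$, the function $f(t)=(e^{xt}-e^t)\mathbf 1_{t\le0}$ is bounded and Lipschitz. Comparing $\ell$ with $\chi_\delta\ell$, we get
\[
|\ell_-[xq]-\ell_-[q]|=\Bigl|\int f(qt)\,\ell(\dd t)\Bigr|
\le\norm f_\infty\norm{\chi_\delta\ell}+C_x\frac q\delta\norm\ell .
\]
Therefore \eqref{eq:ell} implies
\begin{equation}\label{eq:slow}
\ell_-[xq]-\ell_-[q]\longrightarrow0 .
\end{equation}
Finally, note that $b[x]=\int(1-e^{-x\lambda})\nu(\dd\lambda)\sim mx$ as $x\downarrow0$.

\smallskip\noindent\emph{Step 2: a fixed strictly passive kernel.}
Take $c=G(\infty)=\hat g(0)$ and $\ell=\Log(\eps+bg)-\Log(\eps+cb)$. Lemma~\ref{lem:unif} and \eqref{eq:wiener}, applied to $g-c$, give \eqref{eq:ell}. Choose $a_+=e^{\ell_+}$ and $a_-=(\eps+cb)e^{\ell_-}$. Then \eqref{eq:res} gives (a), and \eqref{eq:renewal} gives $\langle N\rangle\le Cq$. Property (c) follows from \eqref{eq:slow}, with $\kappa_\alpha=c^{-1}e^{-\ell_-[q]}$.

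\smallskip
In the remaining steps $g=1-\theta h$ and $\eps\le1$ is so small that $mq\le1/2$ for all $\theta$. All constants are independent of $\eps$ and of $\theta\in[0,1]$.

\smallskip\noindent\emph{Step 3: exponential horizons.}
Let $\nu_0$ be the exponential law with mean $m$, and put $b_0=1-\check\nu_0$. Define
\[
a_-^0=1-(1-mq)\check\nu_0,\qquad a_+^0=\eps+g+qj,\qquad
j(t)=\theta\int_0^\infty e^{-qy}h(t+y)\,\dd y\quad(t>0).
\]
For imaginary $s$,
\[
\tilde b_0(s)=\frac{-ms}{1-ms},\qquad
\tilde a_-^0(s)=\frac{m(q-s)}{1-ms},\qquad
\tilde j(s)=\frac{\tilde g(s)-\tilde g(q)}{s-q}.
\]
Together with \eqref{eq:root}, these formulas give $a_-^0a_+^0=\eps+b_0g$. With $k_q(t)=e^{qt}\mathbf 1_{t<0}$, they also give
\begin{equation}\label{eq:minus}
\frac1{a_-^0}=1+\Bigl(\frac1m-q\Bigr)k_q,\qquad
\frac{b_0}{a_-^0}=1-qk_q,\qquad
\Bigl\lVert\frac{\eps+b_0}{a_-^0}\Bigr\rVert\le\frac\eps{mq}+2\le4 .
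\end{equation}
Since $h$ is nonincreasing, $0\le\theta h-qj\le h$. Hence $a_+^0=1+\eps-(\theta h-qj)$ has a positive inverse in $\cM_+$. The positive measure $(\eps+qj)/a_+^0$ has mass at most one, because $\hat g(0)\ge0$. So
\begin{equation}\label{eq:plus}
\norm{g/a_+^0}=\norm{1-(\eps+qj)/a_+^0}\le2 .
\end{equation}
Finally, $\rho_\theta:=\eps/(\eps+b_0g)=\eps/(a_-^0a_+^0)$ is a probability measure. In particular, so is $\rho_0=\eps/(\eps+b_0)$.

\smallskip\noindent\emph{Step 4: comparing $\nu$ with $\nu_0$.}
We show that \eqref{eq:ell} holds for
\[
\ell=\Log(\eps+bg)-\Log(\eps+b_0g)-\Log(\eps+b)+\Log(\eps+b_0).
\]
We treat low and high frequencies separately. The measure
\[
w=b+m^{-1}\nu((-t,\infty))\mathbf 1_{t<0}\,\dd t
\]
is finite and satisfies $b=b_0w$ and $\hat w(0)=1$. Put $v=\chi_\delta(w-1)$. By \eqref{eq:wiener}, $\norm v\le1/4$ for small $\delta$. The power series of the logarithm then defines
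\[
\ell_1=\log\bigl(1+v(1-\rho_\theta)\bigr)-\log\bigl(1+v(1-\rho_0)\bigr),\qquad \norm{\ell_1}\le8\norm v .
\]
On $[-\delta,\delta]$ we have $\hat b=\hat b_0(1+\hat v)$, and therefore
\begin{equation}\label{eq:low}
\eps+\hat b\hat g=(\eps+\hat b_0\hat g)\bigl(1+\hat v(1-\hat\rho_\theta)\bigr).
\end{equation}
This holds for $\theta=0$ as well. So $\hat\ell$ and $\hat\ell_1$ are continuous logarithms of the same function on $[-\delta,\delta]$. Both vanish at zero, so they agree on that interval. It follows that
\[
\norm{\chi_{\delta/2}\ell}=\norm{\chi_{\delta/2}\ell_1}\le8\norm\chi_1\norm{\chi_\delta(w-1)} .
\]
This proves the second part of \eqref{eq:ell}.

Now fix one such $\delta$, and put $g^\sharp=g+\chi_{\delta/4}$. Since $|\hat h(\omega)|<1$ for $\omega\ne0$, we have $\re\hat g^\sharp>0$ on $\R$. As $\theta$ varies, these measures form a compact set. Define $\ell^\sharp$ like $\ell$, with $g^\sharp$ in place of $g$. Lemma~\ref{lem:unif} with $c=1$, applied to $\nu$ and to $\nu_0$, shows that $\ell^\sharp$ is bounded. Wherever $\hat\chi_{\delta/2}\ne1$, we have $\hat g^\sharp=\hat g$. Hence $\ell=\chi_{\delta/2}\ell_1+(1-\chi_{\delta/2})\ell^\sharp$ is bounded.

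\smallskip\noindent\emph{Step 5: conclusion.}
By the definition of $\ell$, we have $a=a_-a_+$ with
\[
a_+=a_+^0e^{\ell_+},\qquad a_-=a_-^0\,\frac{\eps+b}{\eps+b_0}\,e^{\ell_-}.
\]
These factors are invertible in $\cM_\pm$, and
\[
U_+=\frac g{a_+^0}\,e^{-\ell_+},\qquad
U_-=\frac b{\eps+b}\cdot\frac{\eps+b_0}{a_-^0}\,e^{-\ell_-}.
\]
So (a) follows from \eqref{eq:res}, \eqref{eq:minus} and \eqref{eq:plus}. Next, $b[xq]/b_0[xq]\to1$ and $(b_0/a_-^0)[xq]=x/(1+x)$. With \eqref{eq:slow}, this gives (c) for $\kappa_\alpha=e^{-\ell_-[q]}$.

For (b), first let $\theta<1$. Then $V=g^{-1}=\sum_n\theta^nh^{*n}$ is a defective renewal measure, and
\[
N=e^{-\ell_-}\Bigl[\chi_{\delta/2}\frac{\eps+b_0}{\eps+b}\cdot\frac{\eps V}{a_-^0}
+\frac{1-\chi_{\delta/2}}{g^\sharp}\cdot\frac{\eps+b_0}{a_-^0}\cdot\frac\eps{\eps+b}\Bigr].
\]
By compactness, $1/g^\sharp$ is bounded. So \eqref{eq:renewal} and \eqref{eq:minus} show that the second term contributes at most $C\eps$ to $\langle N\rangle$. In the first term, \eqref{eq:low} with $\theta=0$ gives
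\[
\chi_{\delta/2}\frac{\eps+b_0}{\eps+b}=\frac{\chi_{\delta/2}}{1+v(1-\rho_0)},
\]
which is bounded. It remains to estimate $\eps V/a_-^0$. Restarting the renewal process at its first point in $[x,\infty)$ gives
\[
V([x,x+1])\le V([0,1])\le\frac e{1-\tilde h(1)},\qquad
(V*k_q)(x)\le\int_{[x,\infty)}e^{-q(y-x)}V(\dd y)\le\frac1{\tilde g(q)} .
\]
By \eqref{eq:minus} and \eqref{eq:root},
\[
\langle\eps V/a_-^0\rangle\le C\eps+\frac\eps{m\tilde g(q)}=C\eps+\frac q{1-mq}\le Cq .
\]
This proves (b) for $\theta<1$. At fixed $\eps$, both $\cU_\eps$ and $q$ are continuous in $\theta$. So (b) extends to $\theta=1$.
\end{proof}

\subsection{Convergence and a counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) By Proposition~\ref{prop:factors}(b), $\cU_\eps f\to0$ in $\cX$ whenever $f\in\cX$ has bounded support. Such functions are dense in $\cX$, and $\cU_\eps$ is uniformly bounded. So $\cU_\eps K\to0$, and hence $\cK_\alpha\to0$, for every $K\in\cX$.

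(ii) Let $L_k=2^{k^3}$ and $p_k=2^{k^2}/L_k$. Take $\nu=c\sum_{k\ge1}p_k\delta_{L_k}$, where $c$ normalizes the mass. All moments of order in $(0,1)$ are finite. Put
\[
\beta(z)=\int(1-e^{-z\lambda})\,\nu(\dd\lambda),\qquad
\psi(z)=\frac{z\beta(z)}{1-z},\qquad
\omega_k=\frac{2\pi-1/k}{L_k}.
\]
In $\beta(-i\omega_k)$, the atoms with index $j<k$ contribute $O(\omega_k\sum_{j<k}2^{j^2})$, and those with $j>k$ contribute $O(p_{k+1})$. Both quantities are $o(p_k/k)$. Hence
\[
\beta(-i\omega_k)\sim icp_k/k,\qquad \psi(-i\omega_k)\sim c\,\omega_kp_k/k>0 .
\]
By continuity, we can choose $z_k\to0$ with $\re z_k>0$ such that
\[
z_k/|z_k|\to-i,\qquad \eps_k:=|\psi(z_k)|\to0,\qquad s_k:=\psi(z_k)/\eps_k\to1 .
\]
Here $W(g)e^{-zt}=(e^{-t}-ze^{-zt})/(1-z)$ and $W(b)e^{-zt}=\beta(z)e^{-zt}$. Thus
\[
\bigl(\Id+\eps^{-1}W(g)W(b)\bigr)e^{-zt}
=\Bigl(1-\frac{\psi(z)}\eps\Bigr)e^{-zt}+\frac{\psi(z)}{\eps z}e^{-t}.
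\]
Choose $x_k\in(0,1)$ with $\psi(x_k)=\eps_k$. Combining the last identity at $z_k$ and at $x_k$ gives
\[
\cU_{\eps_k}\bigl[(1-s_k)e^{-z_kt}\bigr]=e^{-z_kt}-\frac{s_kx_k}{z_k}e^{-x_kt}.
\]
The function in brackets tends to zero in $C_0$. On the right, the first term tends to $1$ uniformly on $(0,1)$. The second term is a real multiple of $s_k|z_k|/z_k$, a unit complex number that tends to $i$. So the right side has modulus at least $1-o(1)$ on $(0,1)$. Therefore $J(\nu)=\infty$, and \eqref{eq:blow} applies.
\end{proof}

\section{Proofs of Section~\ref{sec:frac}}\label{app:frac}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:qprop}, we may replace $q_\alpha$ by $q$. We first show that, for every $k\in C_0$,
\begin{equation}\label{eq:macro}
\cU_\eps[k(q\,\cdot)]\longrightarrow\int_0^\infty k(y)e^{-y}\,\dd y\qquad\text{in }L^2(0,T).
\end{equation}
For $x>0$, put $f_x(t)=e^{-xqt}$. Then $\cU_\eps f_x=f_x-U_-[xq]\,W(U_+)f_x$. Let $Z_\alpha(t)=\kappa_\alpha U_+([0,t))$. This function is uniformly bounded and does not depend on $x$. By parts (a) and (c) of Proposition~\ref{prop:factors},
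\[
\cU_\eps f_x=1-\frac x{1+x}Z_\alpha+o(1)\qquad\text{uniformly on }(0,T).
\]
Since $\norm{f_x}_*\le(1-e^{-xq})^{-1}$, part (b) gives $\limsup_\alpha\norm{\cU_\eps f_x}_{L^2(0,T)}\le C_T/x$. Letting $x\to\infty$ shows that $Z_\alpha\to1$ in $L^2(0,T)$. Hence $\cU_\eps f_x\to1/(1+x)$, which is \eqref{eq:macro} for $k(y)=e^{-xy}$. These functions span a dense subspace of $C_0$, by the Stone--Weierstrass theorem. Uniform boundedness of $\cU_\eps$ then gives \eqref{eq:macro} in general.

Now fix $\eta>0$, and put $k^\eta(y)=\max(y,\eta)^{-\gamma}$ and $r=q^{-\gamma}K-k^\eta(q\,\cdot)$. On $[\eta/q,\infty)$ we have $|r(t)|\le\eta^{-\gamma}|t^\gamma K(t)-1|$, which tends to zero uniformly. Also $\norm K_{L^2(n,n+1)}\le C(1+n)^{-\gamma}$, so
\[
q\norm{r\mathbf 1_{(0,\eta/q)}}_*\le C\eta^{1-\gamma}+o(1).
\]
Parts (a) and (b) give $\limsup_\alpha\norm{\cU_\eps r}_\cX\le C\eta^{1-\gamma}$. Apply \eqref{eq:macro} to $k^\eta$, and let $\eta\downarrow0$. We obtain $q^{-\gamma}\cU_\eps K\to\Gamma(1-\gamma)$ in $L^2(0,T)$. Since $\eps q^{-\gamma}\to0$, the kernel $q^{-\gamma}\cK_\alpha$ has the same limit. It\^o's isometry completes the proof.
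\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
For any probability measure $\pi$ on $(0,\infty)$, the operator $\cS_\pi$ maps $\cC$ into $\cC_o$. To see this, differentiate under the integral and use dominated convergence, noting that $t/(t+\lambda)$ is at most one and tends to zero as $t\downarrow0$. This proves the claim about $\cS_\nu^jK$.

Since $\phi_\alpha\in\cY_K^0$, we have $|\phi_\alpha(t)|\le C(1+t^{-\gamma})$, and $\cH\phi_\alpha$ is bounded and continuous. By \eqref{eq:pointwise}, $\phi_\alpha$ is then continuous on $(0,\infty)$. So $\cH\phi_\alpha$ is continuously differentiable there, with
\[
(\cH\phi_\alpha)'=G'(0)\phi_\alpha+G''*\phi_\alpha=O(1+t^{-\gamma}).
\]
Thus $\cH\phi_\alpha\in\cC_o$. With $\pi=\pi_{c_\alpha}$, equations \eqref{eq:Q} and \eqref{eq:pointwise} give
\[
(1+\alpha G(0))\phi_\alpha+K=\cS_\pi(K+\alpha\cH\phi_\alpha)-\alpha\cH\phi_\alpha\in\cC_o .\qedhere
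\]
\end{proof}

\end{document}
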